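\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tU}{\widetilde U}

\title{One Test Vector: An Elementary Proof of Sketch Preservation for Neural Tangent Kernel Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random projection makes it affordable to compute uncertainty scores from the parameter gradients of a large neural network. Ananth and Yue proved that a Gaussian sketch of dimension $O(\epsilon^{-2}(d_\lambda+\log(m/\delta)))$ preserves the regularized neural tangent kernel (NTK) uncertainty $U$ of $m$ fixed queries to within $\epsilon(\lambda+U)$, where $d_\lambda$ is a ridge effective dimension and $\delta$ is the failure probability. Their proof rests on a dimension-free operator-norm bound for sample covariance matrices. Here, we prove their theorem without bounding the norm of any random matrix. Completing a square expresses the sketching error as a maximum over test vectors. Dropping one term bounds this maximum from above, and one explicit test vector bounds it from below. The only probabilistic estimate is the Chernoff bound for a weighted sum of squared normal variables, whose short proof is included. The argument gives the theorem with the constant $160$. It also gives the smaller error $\epsilon U$ with a sketch of dimension $O(d_\lambda/\epsilon+\epsilon^{-2}\log(2m/\delta))$.
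\end{abstract}

\section{Introduction}
\label{sec:introduction}

Active learning relies on a score that indicates which inputs are poorly covered by the training data. For a trained neural network, one such score is the Gaussian-process variance associated with the empirical neural tangent kernel (NTK)~\citep{jacot2018}. The underlying feature vectors have one coordinate per network parameter, so they are often compressed by a random sketch before the score is computed.

\citet{ananth2026} use this construction in AdaptNTK, an acquisition method for interatomic potentials. Their main theorem says that the sketch dimension needs to grow only with the ridge effective dimension of the features and the logarithm of the number of queries. They first show that the sketch preserves a regularized Gram matrix in every direction, and then read off the score as a Schur complement. The first step carries the difficulty and is supplied by the covariance inequality of \citet{koltchinskii2017}.

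Here we show that this step can be omitted. The score of a fixed query is the maximum of a concave quadratic function, and a single well-chosen vector certifies that the sketch has not lowered it much. We make three contributions:

\begin{itemize}[leftmargin=*,nosep]
    \item We bound the sketching error on both sides by explicit functions of scalar Gaussian variables, using one completed square and one orthogonal projection.
    \item We deduce the theorem of Ananth and Yue over its whole parameter range, with an explicit constant and without quoting a concentration theorem.
    \item We obtain from the same argument a relative-error guarantee in which the effective dimension is divided by $\epsilon$ in place of $\epsilon^2$.
\end{itemize}

Altogether, the proof uses the spectral theorem, rotation invariance of the Gaussian distribution, and Markov's inequality. It needs no nets, chaining, Gaussian comparison theorems, entropy inequalities, or matrix concentration.

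\section{Related Work}
\label{sec:related-work}

Several proofs are known of the covariance bound used by \citet{ananth2026}. \citet{koltchinskii2017} use generic chaining, and the matrix deviation inequality of \citet{liaw2017} relies on the majorizing measure theorem. For Gaussian samples, comparison theorems combined with concentration of measure can replace chaining~\citep{vanhandel2017,lacotte2020,han2022}. \citet{cohen2016} derive a bound of the same type from subspace embeddings applied to blocks of singular directions. The most elementary complete proof that we know is that of \citet{zhivotovskiy2021}. It combines the variational formula for entropy, a PAC-Bayesian deviation lemma, a divergence computation for truncated Gaussian measures, and a scalar exponential-moment bound. Any of these proofs must still be followed by the reduction from Gram matrices to scores. Our proof keeps only the scalar exponential-moment bound and works with the score directly.

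Closely related guarantees appear in the sketching literature. \citet{hu2026} study the same sketched inverse for influence functions, also through covariance concentration. Their guarantee covers the entire range of the curvature matrix at once, and they show that such a uniform statement requires the effective dimension divided by $\epsilon^2$. For ridge regression, \citet{avron2017} already showed that the effective dimension divided by $\epsilon$ suffices for a near-optimal solution with constant probability. We follow them in expanding around the residual of the unsketched problem, but we do not need the operator-norm condition in their Lemma~11. \citet{lejeune2024} characterize the sketched inverse asymptotically.

The devices in our proof are also established ones. Splitting a Gaussian matrix into leading and trailing blocks, and conditioning on the leading block, comes from the analysis of randomized low-rank approximation by \citet{halko2011}. In their terms, our test vector is one column of the pseudoinverse of the leading block. The law of its length is a classical fact about Wishart matrices~\citep{muirhead1982}, and exact Gaussian calculations of this kind are familiar for unregularized least squares; see \citet{epperly2026}. What we add is to place the ridge residual of the query in the leading block and to use the resulting vector in the variational formula for the score. We are not aware of an earlier proof of the theorem along these lines.

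\section{Background}
\label{sec:background}

\subsection{NTK uncertainty}
\label{sec:background-ntk}

Let $\phi(x)\in\R^P$ be the feature vector of an input $x$. In the application it is a parameter gradient, but here it may be arbitrary. The training features are the rows of $\Phi\in\R^{n\times P}$, and $F=\Phi^\top\Phi$. For $\lambda>0$ and a sketch $S\in\R^{p\times P}$, the full and sketched uncertainties are
\begin{equation}
\label{eq:scores}
U(x)=\lambda\,\phi(x)^\top(F+\lambda I_P)^{-1}\phi(x),
\qquad
\tU(x)=\lambda\,(S\phi(x))^\top(SFS^\top+\lambda I_p)^{-1}S\phi(x).
\end{equation}
We write
\[
d=\tr\!\left[F(F+\lambda I_P)^{-1}\right]
\]
for the effective dimension of the training features. Dividing all features by $\sqrt\lambda$ and replacing $\lambda$ by $1$ divides both scores by $\lambda$ and leaves effective dimensions unchanged. We therefore take $\lambda=1$ in all derivations and state the results for general $\lambda$.

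\subsection{Gaussian sketches}
\label{sec:background-gaussian}

Throughout, the entries of $S$ are independent $\mathcal N(0,1/p)$ variables. Rotation invariance has two standard consequences. First, if $e_1,\dots,e_P$ is a fixed orthonormal basis, then $Se_1,\dots,Se_P$ are independent $\mathcal N(0,I_p/p)$ vectors. Second, the projection of a standard Gaussian vector onto a fixed $q$-dimensional subspace has squared length distributed as $\chi^2_q$. We also use the usual Chernoff bound for Gaussian squares~\citep[cf.][]{laurent2000}.

\begin{lemma}[Scalar tail bound]
\label{lem:tail}
Let $\xi_i$ be finitely many independent standard normal variables, and let $N,t>0$. If $|c_i|\le1$ and $\sum_i c_i^2\le N$, then
\[
\Pr\Big[\sum_i c_i(\xi_i^2-1)\ge t\Big]\le\exp\!\left(-\tfrac18\min\{t,\,t^2/N\}\right).
\]
\end{lemma}

\begin{proof}
For $|u|\le1/4$, the power series of the logarithm gives
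\[
\log\E e^{u(\xi_i^2-1)}=-u-\tfrac12\log(1-2u)\le\frac{u^2}{1-2|u|}\le2u^2 .
\]
With $\theta=\frac14\min\{1,t/N\}$, Markov's inequality bounds the probability by $e^{-\theta t+2\theta^2N}\le e^{-\theta t/2}$.
\end{proof}

\section{Methods}
\label{sec:methods}

\subsection{Motivation and theoretical analysis}
\label{sec:methods-theory}

We begin with an exact formula for the sketching error. Take $\lambda=1$, fix a query, and suppress it from the notation. Let
\[
r=(I_P+F)^{-1}\phi,
\qquad\text{so that}\qquad
\phi=r+\Phi^\top\Phi r,
\qquad
U=\|r\|^2+\|\Phi r\|^2 .
\]
The vector $r$ is the residual left by ridge regression of $\phi$ on the training features. Every positive definite matrix $M$ satisfies $v^\top M^{-1}v=\max_y\{2y^\top v-y^\top My\}$. With $v=S\phi$ and $M=I_p+SFS^\top$, this reads
\[
\tU=\max_{y\in\R^p}\left\{2y^\top Sr+2\langle\Phi S^\top y,\Phi r\rangle-\|y\|^2-\|\Phi S^\top y\|^2\right\}.
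\]
Subtracting $U$ completes a square:
\begin{equation}
\label{eq:identity}
\tU-U=\max_{y\in\R^p}\left\{2y^\top Sr-\|y\|^2-\|r\|^2-\big\|\Phi(S^\top y-r)\big\|^2\right\}.
\end{equation}

Without its last term, the maximum in Eq.~\eqref{eq:identity} would be $\|Sr\|^2-\|r\|^2$, the distortion of a single fixed vector. This gives an upper bound. For a lower bound, we choose $y$ so that $S^\top y-r$ is orthogonal to $r$ and to the eigenvectors of $F$ with eigenvalue greater than $1$. Each such eigenvector costs at most one of the $p$ degrees of freedom in $y$. The other coordinates of $S^\top y-r$ are conditionally independent Gaussians, and their expected cost is governed by the sum of the remaining eigenvalues. If $\mu_i$ are the eigenvalues of $F$, the two costs add up to at most $\sum_i\min\{\mu_i,1\}\le2d$, which is how the effective dimension enters.

Carrying out this calculation proves Theorem~4.1 of \citet{ananth2026}, with their absolute constant equal to $160$.

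\begin{theorem}[Sketch preservation of NTK uncertainty]
\label{thm:main}
Fix a set $\mathcal X$ of $m$ queries and $\epsilon,\delta\in(0,1)$. Put
\[
Z_x=\begin{bmatrix}\Phi\\ \phi(x)^\top\end{bmatrix},
\qquad
d_\lambda=\max_{x\in\mathcal X}\tr\!\left[Z_xZ_x^\top\bigl(Z_xZ_x^\top+\lambda I_{n+1}\bigr)^{-1}\right],
\]
and suppose that
\[
p\ge160\,\epsilon^{-2}\Big(d_\lambda+\log\frac m\delta\Big).
\]
Then, with probability at least $1-\delta$, every $x\in\mathcal X$ satisfies
\[
|\tU(x)-U(x)|\le\epsilon\bigl(\lambda+U(x)\bigr).
\]
\end{theorem}

Theorem~\ref{thm:main} follows by a union bound from the estimate for one query that the test vector gives directly.

\begin{theorem}[Relative error for one query]
\label{thm:relative}
For any fixed query $x$ and any $\eta>0$ with $p\ge8d/\eta$,
\[
\Pr\left[\,|\tU(x)-U(x)|>\eta\,U(x)\right]\le2\exp\!\left(-\frac{p\min\{\eta,\eta^2\}}{160}\right).
\]
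\end{theorem}

In particular, for $\epsilon,\delta\in(0,1)$, all $m$ scores have error at most $\epsilon U(x)$ with probability at least $1-\delta$ as soon as
\begin{equation}
\label{eq:dimension}
p\ge\max\left\{\frac{8d}{\epsilon},\ \frac{160}{\epsilon^2}\log\frac{2m}{\delta}\right\}.
\end{equation}
This guarantee remains informative when $U(x)$ is much smaller than $\lambda$. Both theorems are proved in Appendix~\ref{app:proof}.

\subsection{Consequence for sequential acquisition}
\label{sec:methods-acquisition}

The greedy rule of AdaptNTK repeatedly selects the remaining candidate with the largest score and appends its feature vector to $\Phi$. Corollary~4.2 of \citet{ananth2026} shows that sketching leaves these choices unchanged when the leading scores are separated. Their argument, applied to Theorem~\ref{thm:relative}, gives a separation condition with no additive term in $\lambda$.

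\begin{corollary}[Decision stability under relative gaps]
\label{cor:greedy}
Run the unsketched greedy rule for $B<m$ steps on $m$ fixed candidates, and let $\epsilon,\delta\in(0,1)$. Suppose that the two leading scores at each step $t$ satisfy
\[
U_t^{(1)}-U_t^{(2)}>\epsilon\bigl(U_t^{(1)}+U_t^{(2)}\bigr).
\]
Suppose also that Eq.~\eqref{eq:dimension} holds with $Bm$ in place of $m$ and with $d$ equal to its largest value during this run. Then, with probability at least $1-\delta$, the sketched rule makes the same $B$ choices in the same order.
\end{corollary}

\section{Limitations}
\label{sec:limitations}

The argument has three limitations. First, it uses rotation invariance. It covers the Gaussian sketches in the theorem of Ananth and Yue, whereas the covariance approach also extends to sub-Gaussian sketches. Second, it does not recover the spectral approximation that is an intermediate step of their proof. As in their theorem, the queries must be fixed independently of the sketch. Finally, the constants have not been optimized and should not be read as practical recommendations for $p$.

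\section{Conclusion}
\label{sec:conclusion}

Preservation of NTK uncertainty under a Gaussian sketch reduces to a scalar tail bound. One identity describes the error, one test vector controls its lower tail, and the effective dimension accounts for the cost of that vector. This proves the AdaptNTK sketching theorem in full and strengthens it to a relative-error bound. Whether an equally direct test vector exists for sparse or structured sketches is a natural next question.

\clearpage
\appendix

\section*{Supplementary Information}
Appendix~\ref{app:proof} derives all the results of Section~\ref{sec:methods} from Eq.~\eqref{eq:identity} and Lemma~\ref{lem:tail}. As explained in Section~\ref{sec:background-ntk}, we take $\lambda=1$.

\section{Proofs of the sketch-preservation results}
\label{app:proof}

\subsection{One query: proof of Theorem~\ref{thm:relative}}

If $\phi=0$, both scores vanish. Otherwise, since both are homogeneous quadratics in $\phi$, we may rescale $\phi$ with $\Phi$ held fixed so that $\|r\|=1$. Then $U\ge1$, so it suffices to bound the probability that $|\tU-U|>\eta$.

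\paragraph{Upper tail.}
Dropping the last term of Eq.~\eqref{eq:identity} gives $\tU-U\le\|Sr\|^2-1$. Since $p\|Sr\|^2\sim\chi^2_p$, Lemma~\ref{lem:tail} with $N=p$ and $t=\eta p$ yields
\[
\Pr[\tU-U>\eta]\le\exp\!\left(-p\min\{\eta,\eta^2\}/8\right).
\]
If $\eta\ge1$, this already proves the theorem, because $\tU\ge0$ excludes $\tU-U<-\eta U$. From now on, assume $\eta<1$.

\paragraph{Choice of basis.}
Let $\mu_i$ be the eigenvalues of $F$, let $H$ be the span of the eigenvectors with $\mu_i>1$, and set $V=H+\R r$. Choose an orthonormal basis $e_1=r,e_2,\dots,e_k$ of $V$. Choose also an orthonormal basis $e_{k+1},\dots,e_P$ of $V^\perp$ that diagonalizes the quadratic form $\|\Phi v\|^2$ restricted to $V^\perp$:
\[
\Big\|\Phi\sum_{j>k}z_je_j\Big\|^2=\sum_{j>k}a_jz_j^2 .
\]
Since $V^\perp\subseteq H^\perp$, each $a_j=e_j^\top Fe_j$ lies in $[0,1]$, and $\sum_{j>k}a_j$ is at most the trace of $F$ on $H^\perp$. Together with $k-1\le\dim H$, this gives
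\begin{equation}
\label{eq:budget}
(k-1)+\sum_{j>k}a_j\le\sum_i\min\{\mu_i,1\}\le\sum_i\frac{2\mu_i}{1+\mu_i}=2d\le\frac{\eta p}{4}.
\end{equation}

\paragraph{The test vector.}
The vectors $s_j=Se_j$ are independent with law $\mathcal N(0,I_p/p)$. Let $h$ be the component of $s_1$ orthogonal to $s_2,\dots,s_k$. By Eq.~\eqref{eq:budget}, $k-1<p$. Conditioning on $s_2,\dots,s_k$ therefore shows that $X=p\|h\|^2$ has law $\chi^2_{p-k+1}$ and is almost surely positive. Take
\[
y=\frac{h}{\|h\|^2},
\qquad\text{so that}\qquad
y^\top s_1=1,\qquad y^\top s_2=\dots=y^\top s_k=0,\qquad\|y\|^2=\frac pX .
\]
Given $s_1,\dots,s_k$, the variables $\xi_j=\sqrt X\,y^\top s_j$ for $j>k$ are independent standard normals. In particular, they are independent of $X$. Expanding $S^\top y=\sum_j(y^\top s_j)e_j$ gives $S^\top y-r=X^{-1/2}\sum_{j>k}\xi_je_j$. Inserting this $y$ in Eq.~\eqref{eq:identity}, we obtain
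\begin{equation}
\label{eq:lower}
\tU-U\ge1-\frac{p+W}{X},
\qquad\text{where } W=\sum_{j>k}a_j\xi_j^2 .
\end{equation}

\paragraph{Lower tail.}
If $\tU-U<-\eta$, then Eq.~\eqref{eq:lower} forces $X<(p+W)/(1+\eta)\le(1-\eta/2)p+W$. On this event,
\[
W-X>-p+\frac{\eta p}{2},
\qquad\text{whereas}\qquad
\E[W-X]=-p+(k-1)+\sum_{j>k}a_j\le-p+\frac{\eta p}{4}.
\]
The variable $W-X$ is distributed as a weighted sum of squares of independent standard normals. Its weights are the $a_j$ and $p-k+1$ copies of $-1$, and by Eq.~\eqref{eq:budget} their squares sum to at most $5p/4$. Lemma~\ref{lem:tail} with $N=5p/4$ and $t=\eta p/4$ gives
\[
\Pr[\tU-U<-\eta]\le\exp(-p\eta^2/160).
\]
Adding the two tails proves the theorem. \hfill$\square$

\subsection{All queries: proof of Theorem~\ref{thm:main}}

Fix $x\in\mathcal X$. We may assume $\phi=\phi(x)\ne0$, so that $U>0$. The matrix $G=Z_x^\top Z_x=F+\phi\phi^\top$ has the same nonzero eigenvalues as $Z_xZ_x^\top$, so $d_\lambda\ge\tr[G(G+I)^{-1}]$. The inequalities $G\succeq F$ and $G\succeq\phi\phi^\top$ then give, respectively,
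\[
d_\lambda\ge d
\qquad\text{and}\qquad
d_\lambda\ge\phi^\top(G+I)^{-1}\phi=\frac{U}{1+U},
\]
where the equality follows from $(G+I)r=(1+U)\phi$.

Set $\eta=\epsilon(1+U)/U$, so that $\eta\ge\epsilon$ and $\eta d_\lambda\ge\epsilon$. The hypothesis on $p$ implies $p\ge8d/\eta$ and
\[
\frac{p\min\{\eta,\eta^2\}}{160}\ge\frac{p\,\epsilon\eta}{160}\ge\frac\eta\epsilon\Big(d_\lambda+\log\frac m\delta\Big)\ge1+\log\frac m\delta .
\]
By Theorem~\ref{thm:relative}, the error exceeds $\eta U=\epsilon(1+U)$ with probability at most $2\delta/(em)<\delta/m$. A union bound over $\mathcal X$ completes the proof. \hfill$\square$

\subsection{Greedy selection: proof of Corollary~\ref{cor:greedy}}

The unsketched run does not depend on $S$ and involves at most $Bm$ scores. By Theorem~\ref{thm:relative} and a union bound, with probability at least $1-\delta$ the sketch changes each of them by a factor in $[1-\epsilon,1+\epsilon]$. The gap condition says that $(1-\epsilon)U_t^{(1)}>(1+\epsilon)U_t^{(2)}$. Hence, if the two rules agree before step $t$, they also agree at step $t$, and the claim follows by induction. \hfill$\square$

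\end{document}
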